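\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Dom}{\operatorname{Dom}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A short proof of the Malliavin score formula\\ for nonlinear diffusion generative models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mirafzali, Proske, Gupta, Venturi and Marinescu expressed the score of a nonlinear diffusion as the conditional expectation of a Skorokhod integral, and evaluated that integral in terms of the first and second variation processes. We give a short proof of their theorem. The Skorokhod integral is read off from the linear system that defines its integrand, and the two-time term in the formula follows from the symmetry of second derivatives. The proof needs no substitution theorem for anticipating integrals and no interchange of Malliavin and spatial derivatives, and it never computes the derivative of an inverse matrix. It covers $\mathcal C^2$ coefficients with bounded derivatives, with state-dependent and possibly degenerate noise. An example shows that the Skorokhod integrability implicit in the original score identity cannot be omitted.
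\end{abstract}

\section{Introduction}

A score-based generative model runs a diffusion backwards in time, and the drift of the reversed process contains the score $\nabla_y\log p_t(y)$ \cite{Song}. For a linear stochastic differential equation (SDE) with additive noise, the transition density is Gaussian and its score is explicit. For a nonlinear SDE one can turn to integration by parts on Wiener space \cite{Malliavin}. It represents the score as a conditional expectation of the Skorokhod integral of a covering vector field \cite{MT,NN}.

Mirafzali, Proske, Gupta, Venturi and Marinescu \cite[Theorem 2.1]{MPGVM} evaluated this integral in terms of the first and second variation processes $Y$ and $Z$, extending the additive-noise formula of \cite{MGWPVM}. Their proof starts from a substitution theorem for random fields \cite[Theorem 3.2.9]{Nualart}, which leaves them to differentiate $Y_T^\top\gamma^{-1}$, where $\gamma$ is the Malliavin covariance matrix. They commute Malliavin and spatial derivatives, and then compute the Malliavin derivatives of $Y_T$, $Y_s^{-1}$, $Y_s^{-1}\sigma(s,X_s)$, $\gamma$ and $\gamma^{-1}$.

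Two observations remove most of this work. Write $V_t=Y_t^{-1}\sigma(t,X_t)$.
\begin{enumerate}
\item The matrix $U$ of covering fields solves $\gamma U=Y_TV$, and $V$ is adapted. Taking the divergence of this equation \emph{before} solving it gives a linear system for the Skorokhod integral $\delta(U)$. This uses only the definition of $\delta$ as an adjoint. It replaces the substitution theorem and the derivative of $\gamma^{-1}$.
\item For $s<t$, adaptedness gives $D_tD_sX_T=(D_tY_T)V_s$ at once. The range $s>t$ is the laborious one in \cite{MPGVM}, but it is the same formula with the two times exchanged, because second derivatives are symmetric. This replaces the derivatives of $Y_s^{-1}$ and $V_s$.
\end{enumerate}
Only $D_tY_T$ remains, and we find it by subtracting two solutions of one linear equation.

The tools are classical. Integration by parts along the adapted directions $V$ goes back to Bismut \cite{Bismut}; see also Norris \cite{Norris}. Lemma \ref{lem:product} is a form of the product rule for $\delta$ \cite[Proposition 1.3.3]{Nualart}, and the passage from a covering field to the score is the usual one \cite{MT,NN}. Our contribution is the shorter derivation. The closest later work is \cite{MPM}, on stochastic partial differential equations, which also takes the second Malliavin derivative as its basic second-order object. Its Corollary 6.1 recovers the theorem of \cite{MPGVM} from a general result proved by Tikhonov regularisation and a basis-wise substitution theorem. The survey \cite[Theorem 10.1]{MM} states the formula under inverse moment assumptions on $\gamma$. Morimoto \cite{Morimoto} treats manifolds and computes a discretised weight by automatic differentiation, while Sun et al.\ \cite{Sun} obtain a different representation for uniformly elliptic equations.

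Section \ref{sec:main} states the theorem. Sections \ref{sec:malliavin} and \ref{sec:variation} list the textbook facts that we use, and Section \ref{sec:proof} contains the proof. Section \ref{sec:additive} specialises to additive noise and gives the example mentioned in the abstract.

\section{Problem statement and main result}\label{sec:main}

Let $B$ be a $d$-dimensional Brownian motion on $[0,T]$ with completed natural filtration $(\mathcal F_t)$. All random variables are $\mathcal F_T$-measurable. Let $X$ solve
\begin{equation}\label{eq:sde}
dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dB_t,\qquad X_0=x\in\R^m .
\end{equation}
The coefficients are continuous in $(t,x)$ and have bounded continuous spatial derivatives of orders one and two.

The superscripts $l,r\in\{1,\dots,d\}$ refer to Brownian coordinates. On an $m\times d$ matrix they select a column, while $[\,\cdot\,]_j$ selects a row. We put $\sigma^0=b$ and $B^0_t=t$, and a subscript $t$ on a coefficient means evaluation at $(t,X_t)$. For a tensor $Q\in\R^{m\times m\times m}$ and $v\in\R^m$, let $Q[v]$ be the matrix with entries $Q[v]^{ip}=\sum_qQ^{ipq}v^q$. The first and second variation processes are defined by
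\begin{align}
dY_t&=\sum_{a=0}^d\partial_x\sigma^a_t\,Y_t\,dB^a_t, & Y_0&=I_m,\label{eq:Y}\\
dZ_t[v]&=\sum_{a=0}^d\bigl(\partial_{xx}\sigma^a_t[Y_tv]\,Y_t+\partial_x\sigma^a_t\,Z_t[v]\bigr)\,dB^a_t, & Z_0&=0.\label{eq:Z}
\end{align}
Set
\[
V_t=Y_t^{-1}\sigma_t,\qquad W_t=Y_TV_t,\qquad \gamma=\int_0^TW_sW_s^\top\,ds .
\]
The following is Theorem 2.1 of \cite{MPGVM}, with the Brownian indices written out and the meaning of the Skorokhod integral $\delta$ specified. The function spaces are recalled in Section \ref{sec:malliavin}.

\begin{theorem}[Representation of the score]\label{thm:main}
Suppose that $\gamma$ is invertible almost surely. For $z\in\R^m$ and $1\le k\le m$ put
\[
u_t(z)=z^\top V_t,\qquad F_k=Y_T^\top\gamma^{-1}e_k,\qquad u_k(t)=u_t(F_k).
\]
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item Each $u_k$ belongs to $\D^{1,2}_{\mathrm{loc}}(H)$, and its Skorokhod integral is
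\begin{equation}\label{eq:weight}
\delta(u_k)=\int_0^Tu_t(z)\cdot dB_t\,\Big|_{z=F_k}
+\int_0^T\sum_{j=1}^m[V_t]_j\cdot\bigl(-A_{jk}(t)+B_{jk}(t)+C_{jk}(t)\bigr)\,dt .
\end{equation}
The vectors $A_{jk},B_{jk},C_{jk}\in\R^d$ have components
\begin{align*}
A^l_{jk}(t)&=e_j^\top\Omega^l(t)^\top\gamma^{-1}e_k,\\
B^l_{jk}(t)&=e_j^\top Y_T^\top\gamma^{-1}\Bigl(\int_0^t(I^l_1+I^l_2)(t,s)\,ds\Bigr)\gamma^{-1}e_k,\\
C^l_{jk}(t)&=e_j^\top Y_T^\top\gamma^{-1}\Bigl(\int_t^T(I^l_3+I^l_4)(t,s)\,ds\Bigr)\gamma^{-1}e_k,
\end{align*}
where $I_2^l=(I_1^l)^\top$, $I_4^l=(I_3^l)^\top$ and
\[
I^l_1(t,s)=\Omega^l(t)V_sW_s^\top,\qquad
I^l_3(t,s)=\bigl(\Omega^l(t)V_s+Y_T\Theta^l(t,s)\bigr)W_s^\top .
\]
The matrix $\Omega^l(t)$ and the $r$-th column of $\Theta^l(t,s)$ are
\begin{align*}
\Omega^l(t)&=Z_T[V^l_t]-Y_TY_t^{-1}Z_t[V^l_t]+Y_TY_t^{-1}\partial_x\sigma^l_t\,Y_t,\\
\Theta^{lr}(t,s)&=-Y_s^{-1}\bigl(Z_s[V^l_t]-Y_sY_t^{-1}Z_t[V^l_t]+Y_sY_t^{-1}\partial_x\sigma^l_t\,Y_t\bigr)V^r_s
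+Y_s^{-1}\partial_x\sigma^r_s\,Y_sV^l_t .
\end{align*}
\item Whenever the Skorokhod integrals exist in the usual sense, that is, $u_1,\dots,u_m\in\Dom\delta$, they are given by \eqref{eq:weight}. In that case $X_T$ has a density $p_T\in W^{1,1}(\R^m)$, and for almost every $y$ with $p_T(y)>0$,
\begin{equation}\label{eq:score}
\partial_{y_k}\log p_T(y):=\frac{\partial_{y_k}p_T(y)}{p_T(y)}=-\E\bigl[\delta(u_k)\mid X_T=y\bigr].
\end{equation}
\end{enumerate}
\end{theorem}

The statement in \cite{MPGVM} leaves the condition $u_k\in\Dom\delta$ implicit in \eqref{eq:score}. Section 3 of that paper obtains it from additional bounds on $\gamma^{-1}$, and Remark \ref{rem:moments} shows that (ii) covers those cases. Remark \ref{rem:example} shows that \eqref{eq:score} can fail if nothing beyond almost sure invertibility is assumed.

\section{Malliavin calculus and covering vector fields}\label{sec:malliavin}

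Let $H=L^2([0,T];\R^d)$. We write $D$ for the Malliavin derivative, $\D^{1,p}$ for its domain in $L^p$, and $\D^{1,\infty}=\bigcap_{p<\infty}\D^{1,p}$. The Skorokhod integral is the adjoint of $D$. Thus $v\in L^2(\mathbb P;H)$ lies in $\Dom\delta$ if there is $\delta(v)\in L^2(\mathbb P)$ such that
\begin{equation}\label{eq:duality}
\E[G\,\delta(v)]=\E\langle DG,v\rangle_H\qquad\text{for all }G\in\D^{1,2}.
\end{equation}
Identities between Malliavin derivatives are understood almost surely, for almost all values of the differentiation times. We use three facts from \cite[Sections 1.2 and 1.3]{Nualart}.
\begin{enumerate}[label=(M\arabic*)]
\item The space $\D^{1,\infty}$ is stable under $\mathcal C^1$ functions with polynomially bounded derivatives, and the chain rule holds. If $G\in\D^{1,2}$ is $\mathcal F_s$-measurable, then $D_tG=0$ for $t>s$.
\item If $G\in\D^{1,2}$ and $DG\in\D^{1,2}(H)$, then $D^l_tD^r_sG=D^r_sD^l_tG$.
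\item Square-integrable adapted processes lie in $\Dom\delta$, and on them $\delta$ is the It\^o integral. Every $v\in\D^{1,2}(H)$ also lies in $\Dom\delta$, and satisfies $\delta(v)=0$ almost surely on $\{v=0\}$.
\end{enumerate}
A process $v$ belongs to $\D^{1,2}_{\mathrm{loc}}(H)$ if it agrees with processes $v_n\in\D^{1,2}(H)$ on events $E_n$ that increase to an event of probability one. Then $\delta(v)$ is defined to be $\delta(v_n)$ on $E_n$. By (M3), this does not depend on the choices.

It is convenient to treat the $m$ covering fields together. They are the rows of the $m\times d$ matrix $U_t=\gamma^{-1}W_t$, so
\begin{equation}\label{eq:cover}
\gamma\,U_t=Y_TV_t,\qquad \int_0^TW_tU_t^\top\,dt=I_m .
\end{equation}
For an $m\times d$ matrix process $P$, let $\delta(P)\in\R^m$ be the vector of Skorokhod integrals of its rows. For a random $m\times m$ matrix $G$, put
\[
\langle DG,P\rangle=\sum_{l=1}^d\int_0^T(D^l_tG)\,P^l_t\,dt\in\R^m .
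\]

\section{Variation processes}\label{sec:variation}

We use the standard first-order differentiability theory of SDEs in the following form \cite[Theorem 2.2.1, Lemma 2.2.2 and Section 2.3.1]{Nualart}.
\begin{enumerate}[label=(V\arabic*)]
\item The matrix $Y_s$ is invertible. For every $p<\infty$, the entries of $X_s$, $Y_s$ and $Y_s^{-1}$ are bounded in $\D^{1,p}$, uniformly in $s\le T$.
\item For $t\le s$ we have $D_t^lX_s=Y_sV^l_t$, and \eqref{eq:Y} may be differentiated term by term:
\begin{equation}\label{eq:DY}
D^l_tY_s=\partial_x\sigma^l_t\,Y_t+\sum_{a=0}^d\int_t^s\bigl(\partial_{xx}\sigma^a_\tau[Y_\tau V^l_t]\,Y_\tau+\partial_x\sigma^a_\tau\,D^l_tY_\tau\bigr)\,dB^a_\tau .
\end{equation}
\end{enumerate}
Two bounded derivatives suffice here, because $Y$ and $Y^{-1}$ solve linear equations whose coefficients are bounded functions of $X$ with bounded first derivatives.

By (V1) and (M1), $V_s$ and $W_s=D_sX_T$ are uniformly bounded in every $\D^{1,p}$. Hence the rows of $W$ lie in every $\D^{1,p}(H)$, the entries of $\gamma$ lie in $\D^{1,\infty}$, and
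\begin{equation}\label{eq:Dgamma}
D^l_t\gamma=\int_0^T\bigl((D^l_tW_s)W_s^\top+W_s(D^l_tW_s)^\top\bigr)\,ds .
\end{equation}

The Hessians $\partial_{xx}\sigma^a$ are symmetric, so uniqueness for \eqref{eq:Z} gives $Z_t[v]w=Z_t[w]v$. Introduce the matrix
\[
K^l_t=Y_t^{-1}\bigl(\partial_x\sigma^l_t\,Y_t-Z_t[V^l_t]\bigr).
\]
Since $Z_s[V_t^l]V_s^r=Z_s[V_s^r]V_t^l$, the definitions in Theorem \ref{thm:main} become
\begin{equation}\label{eq:K}
\Omega^l(t)=Z_T[V^l_t]+Y_TK^l_t,\qquad \Theta^{lr}(t,s)=K^r_sV^l_t-K^l_tV^r_s .
\end{equation}
The symmetry of $Z_T$ then gives
\begin{equation}\label{eq:swap}
\Omega^l(t)V^r_s+Y_T\Theta^{lr}(t,s)=\Omega^r(s)V^l_t .
\end{equation}
Thus the only role of $\Theta$ is to exchange $(t,l)$ with $(s,r)$.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{Two lemmas}

The first lemma allows us to take the divergence of both sides of $\gamma U=Y_TV$.

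\begin{lemma}[Divergence of a product]\label{lem:product}
Let $G$ have entries in $\D^{1,2}$ and let $P$ have rows in $\Dom\delta$. Then the random vector $G\,\delta(P)-\langle DG,P\rangle$ depends only on the product $GP$.
\end{lemma}

\begin{proof}
Let $\Phi$ be a smooth compactly supported function of finitely many values of $B$. Then $\Phi G^{ij}\in\D^{1,2}$. Apply \eqref{eq:duality} to $\Phi G^{ij}$ and the $j$-th row of $P$, and sum over $j$:
\[
\E\bigl[\Phi\,\bigl(G\,\delta(P)-\langle DG,P\rangle\bigr)\bigr]=\E\int_0^TGP_t\,D_t\Phi\,dt .
\]
The vector $G\,\delta(P)-\langle DG,P\rangle$ is integrable by Cauchy--Schwarz, so these expectations determine it.
\end{proof}

The second lemma identifies the two derivatives that result.

\begin{lemma}[Derivatives of $Y_T$ and $\gamma$]\label{lem:derivatives}
We have $D^l_tY_T=\Omega^l(t)$ and
\[
D^l_t\gamma=\int_0^t(I^l_1+I^l_2)(t,s)\,ds+\int_t^T(I^l_3+I^l_4)(t,s)\,ds .
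\]
\end{lemma}

\begin{proof}
Equation \eqref{eq:Z} is linear in $v$, so on $[t,T]$ it also holds for the $\mathcal F_t$-measurable vector $v=V^l_t$. Subtracting it from \eqref{eq:DY} cancels the Hessian terms. Hence $s\mapsto D^l_tY_s-Z_s[V^l_t]$ solves the homogeneous equation in \eqref{eq:Y}, with value $Y_tK^l_t$ at $s=t$. By uniqueness it equals $Y_sK^l_t$. Taking $s=T$ and using \eqref{eq:K} proves the first claim.

Next, $W^r_s=Y_TV^r_s$ and $V_s$ is $\mathcal F_s$-measurable. This gives the first line of
\begin{equation}\label{eq:DW}
D^l_tW^r_s=
\begin{cases}
\Omega^l(t)V^r_s,& s<t,\\
\Omega^r(s)V^l_t,& s>t.
\end{cases}
\end{equation}
The second line follows from the first by (M2), because $D^l_tW^r_s=D^l_tD^r_sX_T$. Rewrite the second line using \eqref{eq:swap}, and insert both lines in \eqref{eq:Dgamma}.
\end{proof}

\subsection{Proof of the theorem}

\begin{proof}
\emph{The Skorokhod integral.} Suppose first that $u_1,\dots,u_m\in\Dom\delta$. Since $\gamma U=Y_TV$, Lemma \ref{lem:product} gives
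\[
\gamma\,\delta(U)-\langle D\gamma,U\rangle=Y_T\,\delta(V)-\langle DY_T,V\rangle .
\]
As $V$ is adapted, we obtain
\begin{equation}\label{eq:matrix}
\delta(U)=\gamma^{-1}\Bigl(Y_T\int_0^TV_t\,dB_t-\langle DY_T,V\rangle+\langle D\gamma,U\rangle\Bigr).
\end{equation}
The $k$-th coordinate of this identity is \eqref{eq:weight}. Indeed, $e_k^\top\gamma^{-1}Y_T=F_k^\top$ accounts for the It\^o term. For the other terms, transpose each scalar integrand and use Lemma \ref{lem:derivatives} and the symmetry of $\gamma$ and $D_t^l\gamma$:
\begin{align*}
e_k^\top\gamma^{-1}(D^l_tY_T)V^l_t&=(V^l_t)^\top\Omega^l(t)^\top\gamma^{-1}e_k=\sum_jV^{jl}_tA^l_{jk}(t),\\
e_k^\top\gamma^{-1}(D^l_t\gamma)U^l_t&=(V^l_t)^\top Y_T^\top\gamma^{-1}(D^l_t\gamma)\gamma^{-1}e_k=\sum_jV^{jl}_t\bigl(B^l_{jk}(t)+C^l_{jk}(t)\bigr).
\end{align*}

\emph{Localisation.} Now assume only that $\gamma$ is invertible almost surely. Take a smooth $\chi\colon\R\to[0,1]$ equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$, and put $\eta_n=\chi(n\det\gamma)$. By Cramer's rule and (M1), $\eta_n$ and the entries of $\eta_n\gamma^{-1}$ lie in $\D^{1,\infty}$. So the rows of $\eta_nU$ lie in $\D^{1,2}(H)$, and Lemma \ref{lem:product} applies to $\gamma(\eta_nU)=(\eta_nY_T)V$. On $E_n=\{\det\gamma\ge1/n\}$ we have $\eta_n=1$ and $D\eta_n=0$, so there $\delta(\eta_nU)$ equals the right-hand side of \eqref{eq:matrix}. Since $\mathbb P(E_n)\uparrow1$, this proves (i).

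\emph{The score.} Return to the setting of (ii). For $\varphi\in\mathcal C^1_b(\R^m)$, the chain rule and \eqref{eq:cover} give $\langle D(\varphi(X_T)),u_k\rangle_H=\partial_k\varphi(X_T)$. By \eqref{eq:duality},
\begin{equation}\label{eq:ibp}
\E[\partial_k\varphi(X_T)]=\E[\varphi(X_T)\,\delta(u_k)].
\end{equation}
Applying this to $\varphi(\cdot+\theta h)$, $h\in\R^m$, and integrating over $\theta\in[0,1]$ yields
\[
|\E\varphi(X_T+h)-\E\varphi(X_T)|\le|h|\,\|\varphi\|_\infty\,\E|\delta(U)| .
\]
The law of $X_T$ is therefore the limit in total variation of its mollifications, so it has a density $p_T$. Now \eqref{eq:ibp} says that the weak derivative $\partial_kp_T$ is the integrable function $-\E[\delta(u_k)\mid X_T=\cdot\,]\,p_T$. This is \eqref{eq:score}.
\end{proof}

\begin{remark}[A sufficient condition for (ii)]\label{rem:moments}
If $\E\|\gamma^{-1}\|^q<\infty$ for some $q>4$, then every $u_k$ lies in $\Dom\delta$. To see this, let $S$ be the right-hand side of \eqref{eq:matrix}. The localisation step gives, on the whole probability space,
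\[
\delta(\eta_nU)=\eta_nS-\int_0^TU_t\,D_t\eta_n\,dt,\qquad
D\eta_n=(n\det\gamma)\,\chi'(n\det\gamma)\operatorname{tr}(\gamma^{-1}D\gamma).
\]
Thus $\|\eta_nu_k\|_H$ and $|\delta(\eta_nU)|$ are at most $M(1+\|\gamma^{-1}\|)^2$, where $M$ has all moments and does not depend on $n$. By dominated convergence, $\eta_nU\to U$ and $\delta(\eta_nU)\to S$ in $L^2$. The claim follows because $\delta$ is closed. This includes the hypotheses $q>2(m+1)$ and $\gamma\ge\lambda I_m$ of \cite[Theorems 3.1 and 3.2]{MPGVM}.
\end{remark}

\section{State-independent diffusion processes}\label{sec:additive}

For additive noise the two lines of \eqref{eq:DW} merge, which gives a compact form of \cite[Corollary 6.1]{MPGVM}.

\begin{corollary}[Additive noise]
In Theorem \ref{thm:main}, let $\sigma$ depend on $t$ alone, and put
\[
R_t[v]=Z_T[v]-Y_TY_t^{-1}Z_t[v],\qquad N^l_t=\int_0^TR_{\max(t,s)}[V^l_t]\,V_sW_s^\top\,ds .
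\]
Then
\[
\delta(U)=\gamma^{-1}\Bigl(Y_T\int_0^TV_t\,dB_t+\sum_{l=1}^d\int_0^T\Bigl(\bigl(N^l_t+(N^l_t)^\top\bigr)U^l_t-R_t[V^l_t]V^l_t\Bigr)dt\Bigr).
\]
\end{corollary}

\begin{proof}
Here $\Omega^l(t)=R_t[V^l_t]$ and $R_t[v]w=R_t[w]v$. Hence \eqref{eq:DW} reads $D^l_tW_s=R_{\max(t,s)}[V^l_t]V_s$. Substitute this in \eqref{eq:Dgamma} and \eqref{eq:matrix}.
\end{proof}

\begin{remark}[Invertibility alone does not give a score]\label{rem:example}
Enumerate the rationals of $(0,1)$ without repetition as $(q_n)_{n\in\mathbb Z}$. Let $\rho$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $\rho'>0$ on $(0,1)$. Define
\[
f(n+\theta)=q_n+(q_{n+1}-q_n)\rho(\theta),\qquad n\in\mathbb Z,\quad 0\le\theta\le1 .
\]
Then $f\in\mathcal C_b^\infty$, and $f'$ vanishes exactly on $\mathbb Z$. Take $T=3$, $m=2$ and $d=1$. Choose a smooth $\alpha$ supported in $(0,1)\cup(2,3)$ and a smooth $\beta$ supported in $(1,2)$, with $\int_0^1\alpha^2=\int_2^3\alpha^2=\int_1^2\beta=1$. The system
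\[
dX^1_t=\alpha(t)\,dB_t,\qquad dX^2_t=\beta(t)f(X^1_t)\,dt,\qquad X_0=0,
\]
has $X_T=(\xi+\zeta,f(\xi))$, where $\xi=\int_0^1\alpha\,dB$ and $\zeta=\int_2^3\alpha\,dB$ are independent standard normal variables. Hence $\det\gamma=f'(\xi)^2>0$ almost surely. With $g$ the standard normal density, a change of variables gives
\[
p_T(y_1,y_2)=\sum_{z\notin\mathbb Z,\ f(z)=y_2}\frac{g(z)\,g(y_1-z)}{|f'(z)|}.
\]
Letting $z\downarrow n$ shows that $p_T(y_1,y_2)\to\infty$ as $y_2$ tends to $q_n$ from one side. So, for any version of the density and almost every $y_1$, the function $p_T(y_1,\cdot)$ is essentially unbounded on every subinterval of $(0,1)$. On the strip $\R\times(0,1)$, which carries the law of $X_T$, neither $p_T$ nor $\log p_T$ has a $y_2$-derivative, either weakly or classically on a set of positive measure. Part (i) of Theorem \ref{thm:main} applies to this system, but the left-hand side of \eqref{eq:score} does not exist.
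\end{remark}

\end{document}
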